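# Global Convergence of Variational Schrödinger Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Schrödinger diffusion model (VSDM) learns the linear drift of its forward process by stochastic approximation. Its convergence theorem is local: it assumes Lipschitz scores, strong convexity around an unidentified equilibrium, and iterates that are already near that equilibrium. We prove a global theorem without these three hypotheses. For arbitrary non-Gaussian data, the ideal mean field has a unique equilibrium, given in closed form by the second moments of the data. A relative entropy identity makes this equilibrium globally stable with constant $\min\{1,2\zeta-1\}$, where $\zeta$ is the tuning parameter of the loss. The threshold $\zeta=1/2$ is sharp. From every initialization, the projected iterates approach the equilibrium in mean square at the rate of the step size, up to a term controlled by the sampling error. When the sampler is accurate and depends smoothly on the drift, the implemented mean field also has a unique zero, and the iterates converge to it with no residual term. We verify these conditions for the exact scores of every Gaussian-smoothed, compactly supported distribution.

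## 1 Introduction

Diffusion models owe their scalability to a forward process that can be sampled in closed form (Song et al., 2021). Schrödinger bridge methods give up this property in order to optimize the forward process (De Bortoli et al., 2021; Chen et al., 2022). VSDM (Deng et al., 2024) restores it by restricting the forward score to a linear map $A_tx$, called the variational score, which is trained by stochastic approximation (SA) on backward trajectories.

The main result of Deng et al. (2024, Theorems 2 and 3) states that the mean squared distance from $A_t^{(k)}$ to an equilibrium is of the order of the step size $\eta_k$, and deduces a bound on the generated samples. It assumes that the mean field is locally strongly convex and that the iterates have reached the region of convexity. Neither condition is easy to check, since the backward samples at each time depend on the variational scores at all times. This leads to the question:

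<p align="center"><i>Does VSDM converge from an arbitrary initialization, and what is its limit?</i></p>

We answer both parts when the sampler is accurate, which is the regime in which the generation guarantee is informative. Our contributions are fourfold:

- **Closed-form equilibrium.** We solve the ideal mean-field equation for general data (Proposition 1).
- **Global stability.** We prove a stability inequality for all admissible drifts, including non-commuting ones. Its constant is free of the dimension and the horizon (Lemma 1).
- **Global convergence.** We remove the convexity, initialization and Lipschitz hypotheses (Theorem 2). For smooth mean fields we obtain exact convergence to a unique zero (Theorem 3). Both results yield guarantees for whole generated trajectories (Theorem 4).
- **Sharpness.** The threshold in $\zeta$, the stability constant, the order in the score error and the rate $\eta_k$ cannot be improved in general (Proposition 3).

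## 2 Related Works

**Adaptive Forward Processes.** The closest results are those of Deng et al. (2024) and Rojas et al. (2025), who carry the SA analysis over to momentum diffusions. Both concern convergence to a local optimum. We know of no earlier global theorem or formula for the limit.

**Decision-Dependent Sampling.** Perdomo et al. (2020) and Drusvyatskiy and Xiao (2023) study gradient methods whose sampling law depends on the iterate. They require this dependence to be weak relative to the strong convexity of the loss. We control it through the dynamics of the forward process instead.

**Relative Entropy Methods.** Identity (13) below is the Gaussian case of the classical formula for the relative entropy between two Fokker–Planck flows (see Bogachev et al., 2016). Drifts defined through their own marginals also appear in self-consistent velocity matching (Shen et al., 2022; Li et al., 2023). Our contribution is to use the identity to prove stability of the VSDM mean field.

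**Sampling with a Fixed Forward Process.** Conforti et al. (2025) replace Lipschitz scores by finite Fisher information, and Pang et al. (2026) treat matrix-valued schedules. Our auxiliary Theorem 1 adapts their arguments, and we claim no new discretization rate. Faster rates are known for isotropic processes (Jiao et al., 2025; Chen et al., 2026). These works do not analyze the training of the forward drift.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The data law $\rho_{\rm data}$ has a density and a finite second moment.

### 3.1 Multivariate Forward Diffusion

We measure time on the clock $\int\beta_t\,dt$, with the noise rate $\beta_t$ frozen on each grid cell. A *schedule* is a bounded measurable map $t\mapsto A_t\in\mathbb R^{d\times d}$. With $D_t=I-2A_t$, the forward process is
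$$dx_t=-\tfrac12D_tx_t\,dt+dw_t,\qquad x_0\sim\rho_{\rm data}.\tag{1}$$
Let $\rho_t$ be its density and $\Phi_{t,s}$ the transition matrix of its drift, and put $\Phi_t=\Phi_{t,0}$. Then $x_t=\Phi_tx_0+z_t$, where $z_t\sim\mathrm N(0,\Sigma_t)$ is independent of $x_0$ and $\Sigma_t=\int_0^t\Phi_{t,s}\Phi_{t,s}^\top ds$. The matrix $C_t=C_t^A=\mathbb E[x_tx_t^\top]$ is positive definite and solves
$$\dot C_t=-C_t+A_tC_t+C_tA_t^\top+I.\tag{2}$$

### 3.2 Stochastic Approximation

Fix a grid $0=t_0<\dots<t_N=T$ with $T\ge1$ and $h_n=t_n-t_{n-1}\le h$. A *grid schedule* takes a constant value $A_n$ on $(t_{n-1},t_n]$. Given score estimates $s_n$, VSDM runs the Euler–Maruyama sampler
$$y_N\sim\mathrm N(0,\Sigma_T),\qquad y_{n-1}=y_n+h_n\big(\tfrac12D_ny_n+s_n(y_n)\big)+\sqrt{h_n}\,\xi_n,\tag{3}$$
where the $\xi_n$ are independent standard Gaussian vectors.

The variational score minimizes the integrand $\Gamma_\zeta$ of Deng et al. (2024, Eqs. (6) and (10)). Its arguments are $\overrightarrow z=\sqrt{\beta_n}A_ny$ and, following their Eq. (9b), $\overleftarrow z=\sqrt{\beta_n}s_n(y)$. Here $\beta_n\in[\beta_-,\beta_+]$ and $\beta_->0$. The part of $\Gamma_\zeta$ that involves $A_n$ is
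$$\beta_n\big(\tfrac12|A_ny|^2+\operatorname{tr}A_n+\zeta\,s_n(y)^\top A_ny\big).$$
Its gradient is $\beta_ng_n(y)$, with the random field
$$g_n(y)=A_nyy^\top+I+\zeta\,s_n(y)y^\top.\tag{4}$$

At stage $k$, one trains the scores for $A^{(k)}$, runs (3) with fresh noise, and sets
$$A_n^{(k+1)}=\Pi_{\mathcal A}\big(A_n^{(k)}-\eta_{k+1}\beta_n\hat g_n\big),\qquad \hat g_n=[g_n(y_n)]_R.\tag{5}$$
The projection $\Pi_{\mathcal A}$ keeps the iterates in an admissible set $\mathcal A$, which the original analysis assumes they never leave. The map $[\cdot]_R$ is the projection onto the ball of radius $R$, that is, gradient clipping. The choice $R=\infty$ gives the original random field. We denote by $\mathcal F_k$ the history including $A^{(k)}$ and the scores trained for it.

## 4 Closed-form Expression of the Equilibrium

Put $\kappa=1-\zeta$ and $\theta=2\zeta-1$. Tweedie's formula $\nabla\log\rho_t(x_t)=-\mathbb E[\Sigma_t^{-1}z_t\mid x_t]$ gives $\mathbb E[\nabla\log\rho_t(x_t)x_t^\top]=-I$. With exact scores and exact samples, the mean of (4) is therefore the *ideal mean field*
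$$H_t(A)=A_tC_t^A+\kappa I.\tag{6}$$

**Proposition 1** (Equilibrium). *Define*
$$C_t^\star=e^{-t}C_0+(2\zeta-1)(1-e^{-t})I,\qquad A_t^\star=-(1-\zeta)(C_t^\star)^{-1}.\tag{7}$$
*The equation $H(A)=0$ has a solution on $[0,T]$ if and only if $C_t^\star\succ0$ on $[0,T]$. In that case $A^\star$ is the only solution, and $C^{A^\star}=C^\star$.*

*Proof.* Substituting (6) into (2) gives
$$\dot C_t=-C_t+\theta I+H_t+H_t^\top.\tag{8}$$
If $H=0$, then $C=C^\star$. Hence $C^\star\succ0$, and (6) gives $A=A^\star$. Conversely, if $C^\star\succ0$, it solves (2) with $A=A^\star$, so $H(A^\star)=0$. ∎

An equilibrium thus exists on every horizon exactly when $\zeta\ge1/2$. For the value $\zeta=0.75$ used in the synthetic experiments of Deng et al. (2024), $D_t^\star=I+\frac12(C_t^\star)^{-1}$. For $\zeta=1$, we have $A^\star=0$, which is the standard diffusion model.

## 5 Convergence of Stochastic Approximation

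This section states the assumptions and results. The proofs are in the supplementary material.

**Assumption A1** (Regularity). *We have $\zeta>1/2$. The set $\mathcal A$ is compact and convex and contains $A_t^\star$ for all $t\ge0$. There are $\lambda,\Lambda>0$ such that $D=I-2A$ satisfies $\frac12(D+D^\top)\succeq\lambda I$ and $\|D\|_{\rm op}\le\Lambda$ for all $A\in\mathcal A$.*

For $\zeta\in(1/2,1]$, this is only a design choice. By (7), one may take all matrices satisfying the two bounds, with any $\lambda\in(0,1)$ and $\Lambda>1+2\kappa/\min\{\lambda_{\min}(C_0),\theta\}$.

**Assumption A2** (Finite Fisher Information). *$\mathcal I:=\mathbb E|\nabla\log\rho_{\rm data}(x_0)|^2<\infty$, in the sense that $\sqrt{\rho_{\rm data}}\in H^1(\mathbb R^d)$.*

An $L$-Lipschitz score implies $\mathcal I\le Ld$. Every Gaussian-smoothed law also satisfies A2.

**Assumption A3** (Second Moment Bound). *$\mathbb E|x_0|^2<\infty$.*

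**Assumption A4** (Score Estimation Error). *Almost surely, at every stage and for every $n$, $\mathbb E_{\rho_{t_n}}|s_n-\nabla\log\rho_{t_n}|^2\le\epsilon^2$.*

A constant is *structural* if it depends only on $\zeta,\lambda,\Lambda,\beta_\pm$ and the extreme eigenvalues of $C_0$. The symbol $\lesssim$ hides only structural constants, so the dependence on $d,T,h,k$ is explicit. Throughout, $h\le h_0$ for a structural $h_0\in(0,1]$. We set
$$m=\min\{1,2\zeta-1\},\qquad c_-=\min\{\lambda_{\min}(C_0),1/\Lambda\},\qquad c_+=\max\{\lambda_{\max}(C_0),1/\lambda\}.$$

We begin with a fixed schedule. Let $\mathbb P^A$ be the law of $(x_{t_0},\dots,x_{t_N})$, and let $\mathbb Q$ be the law of $(y_0,\dots,y_N)$.

**Theorem 1** (Generation quality). *Under A1–A4, every $A\in\mathcal A^N$ satisfies*
$$\mathrm{KL}(\mathbb P^A\|\mathbb Q)\lesssim\delta^2:=de^{-\lambda T}+(\mathcal I+dT)h+T\epsilon^2.$$

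The next lemma is the main ingredient. It replaces the local stability that Deng et al. (2024, Lemma 2) derive from their convexity assumption.

**Lemma 1** (Global stability). *Under A1 and A3, for every $\mathcal A$-valued schedule and every $\tau\le T$,*
$$\int_0^\tau\langle A_t-A_t^\star,H_t(A)\rangle\,dt\ \ge\ m\int_0^\tau\mathbb E|(A_t-A_t^\star)x_t|^2\,dt.$$

**Assumption A5** (Step size). *The steps are positive and decrease to zero. With $\nu=mc_-\beta_-/32$, there is $k_0$ such that $\eta_k\le1/(4\nu)$ and $\eta_{k+1}^{-1}-\eta_k^{-1}\le\nu$ for $k\ge k_0$.*

This covers $\eta_k=a/(k^\alpha+a')$ with $\alpha\in(0,1)$, and also $\alpha=1$ when $a\ge1/\nu$.

**Theorem 2** (Global convergence in $L^2$). *Assume A1–A5. For every initialization in $\mathcal A^N$ and every $k\ge k_0$,*
$$\max_n\mathbb E\|A_n^{(k)}-A_{t_n}^\star\|^2\lesssim K\eta_k+b^2,\qquad K=v^2+d/\eta_{k_0},$$
*in each of the following cases.*

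*(a) $R<\infty$, with no further assumption. Then $v=R$ and $b=\omega(R)+(R+\sqrt d)\delta$. The function $\omega$ is independent of $T,h,\epsilon,k$, and $\omega(R)\to0$ as $R\to\infty$.*

*(b) $d^2+\mathbb E|x_0|^4+\mathbb E|\nabla\log\rho_{\rm data}(x_0)|^4\le\sigma^2<\infty$ and $R=\sigma/\delta$. Then $v=\sigma$ and $b=\sigma\delta$.*

*(c) The moment bound in (b) holds, $R=\infty$, and $\mathbb E[\|g_n(y_n)\|^2\mid\mathcal F_k]\le\sigma^2$ for all $n,k$. Again $v=\sigma$ and $b=\sigma\delta$.*

In case (a), the choice $R=\delta^{-1/2}$ makes $b\to0$ as $\delta\to0$. The score estimates may be discontinuous and may change arbitrarily between stages.

The term $b^2$ appears because Theorem 2 measures the distance to the ideal equilibrium. Deng et al. (2024) measure the distance to a zero of the *implemented* mean field, which presupposes that the trained scores are a function of $A$. In that setting, put $Q_n(A)=\mathbb E[y_ny_n^\top]$ and $S_n(A)=\mathbb E[s_n(y_n)y_n^\top]$. The implemented mean field is
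$$F_n(A)=A_nQ_n(A)+I+\zeta S_n(A).$$
For a grid schedule $G$, let $\|G\|_1=\sum_nh_n\|G_n\|$.

**Assumption A6** (Smooth Mean Field). *The scores are a fixed function of $A$, and there are $M,r>0$ such that:*

1. *$\mathcal A$ contains the ball of radius $r$ around each $A_t^\star$.*
2. *The fourth moments of $x_0$, $\nabla\log\rho_{\rm data}(x_0)$, $y_n$ and $s_n(y_n)$ are at most $M$ for all $A\in\mathcal A^N$.*
3. *$Q_n$ and $S_n$ are $C^2$ on $\mathcal A^N$. For $i=1,2$, their $i$-th derivatives in any direction $G$ have norm at most $M\|G\|_1^i$.*

The set $\mathcal A$ described after A1 satisfies the first item. No item asks for convexity or for a small derivative.

**Theorem 3** (Exact global convergence). *Assume A1–A6 and $R=\infty$. There are $c_*,K_*>0$, depending only on $d,M,r$ and the structural parameters, with the following property. If $T^4\delta\le c_*$, then $F$ has exactly one zero $A^\dagger$ in $\mathcal A^N$, and $\max_n\|A_n^\dagger-A_{t_n}^\star\|\le K_*\delta$. For every initialization in $\mathcal A^N$ and every $k\ge k_0$,*
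$$\max_n\mathbb E\|A_n^{(k)}-A_n^\dagger\|^2\lesssim K\eta_k,\qquad K=M+d/\eta_{k_0}.$$

**Proposition 2** (Verification of smoothness). *Assume A1. Let $\rho_{\rm data}=\rho_\circ*\mathrm N(0,\alpha I)$, where $\alpha>0$ and $\rho_\circ$ has compact support, and let the scores be exact. Then items 2 and 3 of A6 hold for all $h\le h_1$, with $h_1>0$ and $M$ independent of $T$ and of the grid.*

Theorem 3 therefore applies to every such law, however multimodal, once $T$ is large and $T^9h$ is small. Smoothed empirical distributions are one example.

Finally, we return to the generated samples. Let $\mathbb Q^{(k)}$ be the law of the backward trajectory given $\mathcal F_k$, and let $q_0^{(k)}$ be its marginal at time zero.

**Theorem 4** (Generation quality of adaptive samples). *Under A1–A4, $\mathrm{TV}(q_0^{(k)},\rho_{\rm data})\lesssim\delta$ at every stage. For $k\ge k_0$, the hypotheses of Theorems 2 and 3 give, respectively,*
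$$\mathbb E\,\mathrm{TV}(\mathbb Q^{(k)},\mathbb P^{A^\star})\lesssim\delta+\sqrt T\big(b+\sqrt{K\eta_k}\big),\qquad
\mathbb E\,\mathrm{TV}(\mathbb Q^{(k)},\mathbb P^{A^\dagger})\lesssim\delta+\sqrt{TK\eta_k}.$$

Thus the term $\sqrt{T\eta_k}$ in Theorem 3 of Deng et al. (2024) is not needed for the final sample. A term of that order controls the entire trajectory.

## 6 Sharpness

**Proposition 3** (Sharpness).

*(i) Threshold. Let $\zeta<1/2$. Assume the bounds on $D$ in A1, together with A2–A4 and case (b) or (c). For every $A^{(k)}\in\mathcal A^N$,*
$$\max_n\|\mathbb E[\hat g_n\mid\mathcal F_k]\|\ge\tfrac12-\zeta-K_0(e^{-T}+\sigma\delta),$$
*with $K_0$ structural. So the mean field of an accurate sampler has no zero on long horizons.*

*(ii) Stability. For $\zeta\in(1/2,1]$, the constant $m$ in Lemma 1 cannot be increased.*

*(iii) Score error. Let $\zeta\in(1/2,1)$ and $\epsilon\le1$. There are two Gaussian data laws, and scores satisfying A4 for both, such that at every stage one of the two laws has $\mathbb E\|A_1^{(k)}-A_{t_1}^\star\|^2\gtrsim\epsilon^2$.*

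*(iv) Rate. In the setting of Theorem 3 and Proposition 2, with $d\ge2$,*
$$\liminf_{k\to\infty}\eta_k^{-1}\max_n\mathbb E\|A_n^{(k)}-A_n^\dagger\|^2>0.$$

The guarantees compare as follows.

| Properties | Deng et al. (2024) | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Initialization | near an equilibrium | arbitrary | arbitrary |
| Strong convexity | assumed locally | not assumed | not assumed |
| Regularity | Lipschitz scores | finite Fisher information | also A6 and small $T^4\delta$ |
| Limit | unidentified | explicit $A^\star$ | unique, within $K_*\delta$ of $A^\star$ |
| Order of squared error | $\eta_k$ | $\eta_k+b^2$ | $\eta_k$ |

## 7 Conclusions and Future Works

For $\zeta>1/2$, the forward dynamics of VSDM make its mean field globally stable. Up to sampling error, the learned drift is an explicit function of the second moments of the data. Formula (7) therefore also provides an initialization that needs no backward simulation.

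Our bounds become uninformative on short horizons with a large prior mismatch, where the earlier local theorem may still apply under its own hypotheses. We do not treat parameters shared across time, and we make no claim that $A^\star$ is transport-optimal. Global results in these settings, and for momentum diffusions, are left for future work.

---

# Supplementary Material

Section A collects estimates on the forward process. Section B proves Lemma 1 and Theorems 1–4. Section C proves Proposition 2, and Section D proves Proposition 3.

**Notations.** The constants $K_1,K_2,\dots$ are positive and structural. For two $\mathcal A$-valued schedules $A$ and $B$, we write
$$G=A-B,\qquad C=C^A,\qquad \tilde C=C^B,\qquad \Delta=C-\tilde C,\qquad P=\tilde C^{-1}-C^{-1},$$
$$\Psi_t(A,B)=(G_t-\kappa P_t)C_t=G_tC_t-\kappa\tilde C_t^{-1}\Delta_t.$$
For grid schedules, $\Psi_n=\Psi_{t_n}$ and $H_n=H_{t_n}$. Expanding the definition gives
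$$H_t(A)=\Psi_t(A,B)+(B_t+\kappa\tilde C_t^{-1})C_t.\tag{9}$$
In particular, $H_t(A)=\Psi_t(A,A^\star)$.

## A Estimates on the Forward Process

For $s\le t$, A1 gives $\|\Phi_{t,s}\|_{\rm op}\le e^{-\lambda(t-s)/2}$ and $\|\Phi_{t,s}^{-1}\|_{\rm op}\le e^{\Lambda(t-s)/2}$. Since $C_t=\Phi_tC_0\Phi_t^\top+\Sigma_t$, it follows that
$$\frac{1-e^{-\Lambda t}}{\Lambda}I\preceq\Sigma_t\preceq\frac{1-e^{-\lambda t}}{\lambda}I,\qquad c_-I\preceq C_t\preceq c_+I.\tag{10}$$
Hence $\|\dot C_t\|_{\rm op}\lesssim1$ by (2).

Subtracting two copies of (2) gives
$$\dot\Delta=(B-\tfrac12I)\Delta+\Delta(B-\tfrac12I)^\top+GC+CG^\top,\qquad\Delta_0=0.$$
This equation, variation of constants and the Cauchy–Schwarz inequality yield
$$\|\dot\Delta_t\|\lesssim\|\Delta_t\|+\|G_t\|,\qquad \|\Delta_t\|^2\lesssim\int_0^te^{-\lambda(t-s)}\|G_s\|^2ds.\tag{11}$$

Let $u_t=\nabla\log\rho_t(x_t)$. The variable $x_t$ is $\Phi_{t,s}x_s$ plus an independent Gaussian vector. Differentiating this convolution in either factor gives
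$$\Phi_{t,s}^\top u_t=\mathbb E[u_s\mid x_t],\qquad u_t=-\mathbb E[\Sigma_t^{-1}z_t\mid x_t].$$
By Jensen's inequality, for $p\in\{2,4\}$,
$$\mathbb E|u_t|^p\lesssim\mathbb E|u_0|^p\quad(t\le1),\qquad \mathbb E|u_t|^p\lesssim d^{p/2}\quad(t\ge1).\tag{12}$$

## B Stochastic Approximation

**Proof sketch.**

- Part B.1 shows that the mean of the random field is close to $H$ for every schedule.
- Part B.2 proves global stability and transfers it to the grid.
- Parts B.3 and B.4 deduce convergence to $A^\star$ and to $A^\dagger$.
- Part B.5 bounds the adaptive samples.

### B.1 Samples and Random Field with a Fixed Schedule

This part uses A1 only through the bounds on $D$.

*Proof of Theorem 1.* The time reversal of (1) has unit diffusion and drift $\frac12D_tx+\nabla\log\rho_t(x)$ (Haussmann and Pardoux, 1986). The law of a Brownian motion with an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected squared $L^2$ norm of the drift (Lehec, 2013, Proposition 1). Apply this on each cell, conditionally on $x_{t_n}$, after subtracting the frozen drift of (3). Data processing and the chain rule give
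$$\mathrm{KL}(\mathbb P^A\|\mathbb Q)\le\mathrm{KL}(\rho_T\|\mathrm N(0,\Sigma_T))+\frac12\sum_n\int_{t_{n-1}}^{t_n}\mathbb E\big|\tfrac12D_n(x_t-x_{t_n})+u_t-s_n(x_{t_n})\big|^2dt.$$

By convexity of relative entropy and (10), the first term is at most $\frac12\mathbb E|\Sigma_T^{-1/2}\Phi_Tx_0|^2\lesssim de^{-\lambda T}$. In the sum, $\mathbb E|x_t-x_{t_n}|^2\lesssim dh$ and $\mathbb E|u_{t_n}-s_n(x_{t_n})|^2\le\epsilon^2$. It remains to bound $u_t-u_{t_n}$.

Put $\mathcal I_t=\mathbb E|u_t|^2$. The conditional score identity in Section A gives $\mathcal I_t\le e^{\Lambda(t-s)}\mathcal I_s$. For $t$ in the $n$-th cell, it also gives
$$\mathbb E|u_t-\Phi_{t_n,t}^\top u_{t_n}|^2=\mathcal I_t-\mathbb E|\Phi_{t_n,t}^\top u_{t_n}|^2\le e^{\Lambda h_n}\mathcal I_{t_{n-1}}-e^{-\Lambda h_n}\mathcal I_{t_n}.$$
Since $\|\Phi_{t_n,t}-I\|_{\rm op}\lesssim h_n$, we obtain
$$\mathbb E|u_t-u_{t_n}|^2\le2(\mathcal I_{t_{n-1}}-\mathcal I_{t_n})+K_1h_n\mathcal I_{t_{n-1}}.$$
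The right side is nonnegative, so its integral over the cell is at most $h$ times its value. Summing, telescoping and using (12) bounds the total by
$$h\Big(2\mathcal I+K_1\sum_nh_n\mathcal I_{t_{n-1}}\Big)\lesssim h(\mathcal I+dT).\qquad∎$$

**Lemma 2** (Bias and variance). *In each case of Theorem 2,*
$$\|\mathbb E[\hat g_n\mid\mathcal F_k]-H_n(A^{(k)})\|\lesssim b,\qquad \mathbb E[\|\hat g_n\|^2\mid\mathcal F_k]\lesssim v^2.$$

*Proof.* Condition on $\mathcal F_k$. Let $p=\rho_{t_n}$, and let $q$ be the density of $y_n$. By Theorem 1,
$$\chi^2:=\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(p\|q)\lesssim\delta^2.$$
Write $g=g_n$ and $f=[g]_R$. Let $g^\circ$ be the field (4) with the exact score, so that $\mathbb E_pg^\circ=H_n$. Clipping is 1-Lipschitz and $\epsilon\le\delta$, so
$$\mathbb E_p\|f-[g^\circ]_R\|\le|\zeta|\,\epsilon\sqrt{\operatorname{tr}C_{t_n}}\lesssim\sqrt d\,\delta.$$

*Case (a).* Let $\omega(R)$ be the supremum of $\mathbb E(\|g^\circ(x_t)\|-R)_+$ over all $\mathcal A$-valued schedules and all $t>0$. Then $\|\mathbb E_p[g^\circ]_R-H_n\|\le\omega(R)$. Pinsker's inequality gives $\|\mathbb E_qf-\mathbb E_pf\|\lesssim R\delta$. Since $\|f\|\le R$, both bounds follow.

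To see that $\omega(R)\to0$, note that $\|g^\circ(x_t)\|\lesssim\sqrt d+|x_t|(|x_t|+|u_t|)$. For any event $\Omega$, (10) and (12) give
$$\mathbb E[\|g^\circ(x_t)\|1_\Omega]\lesssim\sqrt d\,\Pr(\Omega)+\sqrt{d+\mathcal I}\,\big(\mathbb E[|x_t|^21_\Omega]\big)^{1/2}.$$
Also $|x_t|\le|x_0|+\lambda^{-1/2}|\xi|$, where $\xi=\Sigma_t^{-1/2}z_t$ is standard Gaussian. The variables $|x_t|^2$ are therefore uniformly integrable over all schedules and times, and so are the variables $\|g^\circ(x_t)\|$.

*Case (b).* By (10) and (12), $\mathbb E_p\|g^\circ\|^2\lesssim\sigma^2$. With $R=\sigma/\delta$, this gives
$$\|\mathbb E_pf-H_n\|\lesssim\sqrt d\,\delta+\sigma^2/R\lesssim\sigma\delta,$$
$$\mathbb E_p\|f\|^2\le2\mathbb E_p\|g^\circ\|^2+4R\,\mathbb E_p\|f-[g^\circ]_R\|\lesssim\sigma^2.$$
To pass from $p$ to $q$, use $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $q\le2p+2(\sqrt q-\sqrt p)^2$. They yield
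$$\|\mathbb E_qf-\mathbb E_pf\|\le2\chi(\mathbb E_p\|f\|^2)^{1/2}+R\chi^2\lesssim\sigma\delta,$$
$$\mathbb E_q\|f\|^2\le2\mathbb E_p\|f\|^2+2R^2\chi^2\lesssim\sigma^2.$$

*Case (c).* The second moment bound is assumed. It implies $\mathbb E_q\|g-[g]_{\sigma/\delta}\|\le\sigma\delta$, so the bias bound follows from case (b). ∎

### B.2 Global Stability

**Lemma 3** (Stability between two schedules). *Let $A,B$ be $\mathcal A$-valued schedules, let $\tau\le T$, and put $w_t=e^{-\gamma(\tau-t)}$. Then*
$$\int_0^\tau w_t\langle G_t,\Psi_t(A,B)\rangle dt\ge m_\gamma\int_0^\tau w_t\|G_tC_t^{1/2}\|^2dt,$$
*with $m_\gamma=m$ for $\gamma=0$, and $m_\gamma=m/2$ for $\gamma=m/(2c_+)$.*

Lemma 1 is the case $B=A^\star$ and $\gamma=0$, by (9).

*Proof.* We compare the Gaussian laws with the same second moments as the two processes:
$$\mathcal K_t=\mathrm{KL}\big(\mathrm N(0,C_t)\|\mathrm N(0,\tilde C_t)\big)=\tfrac12\big[\operatorname{tr}(\tilde C^{-1}C)-d+\log\det\tilde C-\log\det C\big].$$
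The matrix $PC\tilde C^{-1}=\tilde C^{-1}\Delta\tilde C^{-1}$ is symmetric. Differentiation gives
$$2\dot{\mathcal K}=\operatorname{tr}(P\dot C)-\operatorname{tr}\big(PC\tilde C^{-1}\dot{\tilde C}\big).$$
By (2), the two traces are
$$2\langle A-\tfrac12I,PC\rangle+\operatorname{tr}P\qquad\text{and}\qquad2\langle B-\tfrac12I,PC\rangle+\operatorname{tr}(PC\tilde C^{-1}).$$
Since $\operatorname{tr}P-\operatorname{tr}(PC\tilde C^{-1})=-\operatorname{tr}(PCP)$, we find
$$\dot{\mathcal K}=\langle G,PC\rangle-\tfrac12\|PC^{1/2}\|^2,\qquad\mathcal K_0=0.\tag{13}$$

Let $r_i$ be the eigenvalues of $\tilde C^{-1}C$. The inequality $\log r_i\ge1-1/r_i$ gives
$$2\mathcal K=\sum_i(r_i-1-\log r_i)\le\sum_i(r_i-2+r_i^{-1})=\operatorname{tr}(PCP\tilde C)\le c_+\|PC^{1/2}\|^2.\tag{14}$$

Define
$$X=\int_0^\tau w\langle G,PC\rangle,\qquad X_G=\int_0^\tau w\|GC^{1/2}\|^2,\qquad X_P=\int_0^\tau w\|PC^{1/2}\|^2.$$
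Integrate (13) against $w$, and use $\mathcal K_\tau\ge0$ and (14):
$$X-\tfrac12X_P=\mathcal K_\tau-\gamma\int_0^\tau w\mathcal K\ge-\tfrac12\gamma c_+X_P.$$
Thus $X\ge\frac12(1-\gamma c_+)X_P$. The Cauchy–Schwarz inequality gives $X^2\le X_GX_P$, and hence
$$0\le X\le\frac{2X_G}{1-\gamma c_+}.$$

The left side of the lemma equals $X_G-\kappa X$. If $\zeta\ge1$, then $\kappa\le0$ and it is at least $X_G$. If $\zeta<1$, then $2\kappa=1-m$ and it is at least
$$\Big(1-\frac{1-m}{1-\gamma c_+}\Big)X_G=\frac{m-\gamma c_+}{1-\gamma c_+}X_G\ge m_\gamma X_G.\qquad∎$$

The exponential weight lets us control each time point with constants independent of $T$.

**Lemma 4** (Stability on the grid). *Let $\mu=mc_-/8$. For each $j\le N$ there is a probability vector $(\pi_{jn})_{n\le j}$ with $\pi_{jj}\gtrsim1$ such that, for all $A,B\in\mathcal A^N$,*
$$\sum_{n\le j}\pi_{jn}\langle G_n,\Psi_n(A,B)\rangle\ge\mu\sum_{n\le j}\pi_{jn}\|G_n\|^2.$$
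*In particular, if $a\ge0$ and $\langle G_n,\Psi_n\rangle\le a\|G_n\|$ for all $n$, then $\max_n\|G_n\|\lesssim a$.*

*Proof.* Take $\tau=t_j$ and $\gamma=m/(2c_+)$, so that $\gamma\le\lambda/2$. Put
$$a_n=\int_{t_{n-1}}^{t_n}w_t\,dt,\qquad Z=\sum_{n\le j}a_n\|G_n\|^2=\int_0^\tau w_t\|G_t\|^2dt.$$
By (11) and Fubini's theorem,
$$\|\Delta_\tau\|^2\lesssim Z,\qquad\int_0^\tau w_t\|\Delta_t\|^2dt\lesssim Z.\tag{15}$$

On the $n$-th cell, $G_t$ is constant, so (10) and (11) give $\|\dot\Psi_t\|\lesssim\|G_n\|+\|\Delta_t\|$. Grönwall's inequality gives $\|\Delta_s\|\lesssim\|\Delta_t\|+\|G_n\|$ for $s\in[t,t_n]$. Hence $\|\Psi_n-\Psi_t\|\lesssim h(\|G_t\|+\|\Delta_t\|)$. Combining Lemma 3, (15) and the Cauchy–Schwarz inequality,
$$\sum_{n\le j}a_n\langle G_n,\Psi_n\rangle\ge(\tfrac12mc_--K_2h)Z\ge2\mu Z,$$
provided $h_0\le mc_-/(4K_2)$.

At the last node, (10), (15) and Young's inequality give
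$$\langle G_j,\Psi_j\rangle\ge\tfrac12c_-\|G_j\|^2-K_3Z.$$
Add $\mu/K_3$ times this inequality to the previous one. Since $c_-/2\ge\mu$, this proves the claim with $\pi_{jn}$ proportional to $a_n+(\mu/K_3)1_{n=j}$. The bound $\sum_na_n\le1/\gamma$ gives $\pi_{jj}\gtrsim1$.

For the last statement, the Cauchy–Schwarz inequality gives $\mu(\sum_n\pi_{jn}\|G_n\|^2)^{1/2}\le a$ for each $j$. ∎

### B.3 Convergence to the Closed-form Equilibrium

The following recursion is standard in SA (Benveniste et al., 1990). We apply it to the weights of Lemma 4.

**Lemma 5** (SA recursion). *Assume A1 and A5. There is a structural $\ell>0$ with the following property. Fix $B\in\mathcal A^N$, and put*
$$e_k=\max_n\mathbb E\|A_n^{(k)}-B_n\|^2,\qquad E_n^{(k)}=\mathbb E[\hat g_n\mid\mathcal F_k]-\Psi_n(A^{(k)},B).$$
*If $\mathbb E\|\hat g_n\|^2\le v^2$ and $\mathbb E\|E_n^{(k)}\|^2\le b^2+\ell^2e_k$ for all $n,k$, then $e_k\lesssim(v^2+d/\eta_{k_0})\eta_k+b^2$ for $k\ge k_0$.*

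*Proof.* Define
$$\mathbb V_k=\max_j\sum_{n\le j}\pi_{jn}\beta_n^{-1}\mathbb E\|A_n^{(k)}-B_n\|^2.$$
Then $e_k\lesssim\mathbb V_k\lesssim e_k\lesssim d$. Write $\eta=\eta_{k+1}$ and $G=A^{(k)}-B$. The projection is nonexpansive and fixes $B_n$, so
$$\beta_n^{-1}\mathbb E\|A_n^{(k+1)}-B_n\|^2\le\beta_n^{-1}\mathbb E\|G_n\|^2-2\eta\,\mathbb E\langle G_n,\Psi_n+E_n^{(k)}\rangle+\beta_+v^2\eta^2.$$

Average with the weights $\pi_{jn}$, apply Lemma 4, and use $2|\langle G_n,E_n\rangle|\le\mu\|G_n\|^2+\|E_n\|^2/\mu$. Since $\mu\beta_-=4\nu$ and $4\nu\eta\le1$ for $k\ge k_0$, we get
$$\mathbb V_{k+1}\le(1-4\nu\eta)\mathbb V_k+\frac\eta\mu(b^2+\ell^2e_k)+\beta_+v^2\eta^2.$$
Choose $\ell$ so that $\ell^2e_k/\mu\le2\nu\mathbb V_k$. Then
$$\mathbb V_{k+1}\le(1-2\nu\eta)\mathbb V_k+\eta b^2/\mu+\beta_+v^2\eta^2.$$

By A5, $(1-2\nu\eta_{k+1})\eta_k\le\eta_{k+1}-\nu\eta_{k+1}^2$. Induction from $k_0$ now gives
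$$\mathbb V_k\le\max\Big\{\frac{\mathbb V_{k_0}}{\eta_{k_0}},\frac{\beta_+v^2}{\nu}\Big\}\eta_k+\frac{b^2}{2\mu\nu}.\qquad∎$$

*Proof of Theorem 2.* Take $B_n=A_{t_n}^\star$. By (7) and (10), $\|\dot A_t^\star\|_{\rm op}\lesssim1$, so $\|B_t-A_t^\star\|\lesssim\sqrt d\,h$. Applying (11) to $B$ and $A^\star$ gives $\|C_t^B-C_t^\star\|\lesssim\sqrt d\,h$. Since $B_n=-\kappa(C_{t_n}^\star)^{-1}$, identity (9) yields
$$\|H_n(A)-\Psi_n(A,B)\|\lesssim\sqrt d\,h\le\delta\qquad\text{for all }A\in\mathcal A^N.\tag{16}$$
In every case $\delta\le b$, so Lemma 2 gives $\|E_n^{(k)}\|\lesssim b$. Lemma 5 completes the proof. ∎

### B.4 Exact Convergence for a Smooth Mean Field

In this part, $O(\cdot)$ may also depend on $d,M,r$, but not on $T,h,\epsilon,k$.

We first record the smoothness of the forward process. Let primes denote derivatives of the schedule in a direction $G$. Duhamel's formula $\Phi_{t,s}'=\int_s^t\Phi_{t,a}G_a\Phi_{a,s}\,da$, and its iterate for $\Phi''_{t,s}$, give
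$$\|\Phi_{t,s}'\|\le e^{-\lambda(t-s)/2}\|G\|_1,\qquad\|\Phi_{t,s}''\|\le e^{-\lambda(t-s)/2}\|G\|_1^2.\tag{17}$$
The $i$-th derivatives of $\Sigma_t$ and $C_t$ are therefore $O(\|G\|_1^i)$ for $i=1,2$.

*Proof of Theorem 3.* Let $U_n(A)=(Q_n(A)-C_{t_n}^A,\ S_n(A)+I)$. By A6 and (17), its $i$-th derivatives are $O(\|G\|_1^i)$.

**Step 1: $U_n$ is uniformly small.** In the notation of Lemma 2,
$$\|Q_n-C_{t_n}\|\le\int|y|^2(\sqrt q+\sqrt p)\,|\sqrt q-\sqrt p|\,dy=O(\delta),$$
by the Cauchy–Schwarz inequality and the fourth moment bounds. A6 also implies case (c) with $\sigma^2\lesssim M+d^2$. Hence Lemma 2 gives
$$F_n-H_n=A_n(Q_n-C_{t_n})+\zeta(S_n+I)=O(\delta).$$
Thus $U_n=O(\delta)$ on $\mathcal A^N$.

**Step 2: a zero exists.** By Brouwer's theorem, the continuous map $A\mapsto(\Pi_{\mathcal A}(A_n-F_n(A)))_n$ has a fixed point $A^\dagger$. With $B_n=A_{t_n}^\star$, the variational inequality for the projection gives $\langle A_n^\dagger-B_n,F_n(A^\dagger)\rangle\le0$.

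By Step 1 and (16), $F_n(A^\dagger)=\Psi_n(A^\dagger,B)+O(\delta)$. The last statement of Lemma 4 then gives $\max_n\|A_n^\dagger-B_n\|=O(\delta)$. For small $c_*$, the ball of radius $r/2$ around each $A_n^\dagger$ lies in $\mathcal A$. An interior fixed point satisfies $F(A^\dagger)=0$.

**Step 3: $U_n$ has small increments at $A^\dagger$.** We use an interpolation argument of Landau–Kolmogorov type. Let $U_n'[G]$ be the derivative at $A^\dagger$ in the direction $G$.

First suppose $\max_l\|G_l\|\le1$, so that $\|G\|_1\le T$. Put $a=\sqrt\delta/T$, which is at most $r/2$ for small $c_*$. Taylor's formula between $A^\dagger$ and $A^\dagger+aG$ gives
$$U_n'[G]=O(\delta/a+aT^2)=O(T\sqrt\delta).$$

For general $G\ne0$, put $\bar G=(T^{-1}\sum_lh_l\|G_l\|^2)^{1/2}$, so that $\|G\|_1\le T\bar G$. Split $G=G^{\rm lo}+G^{\rm hi}$, where $G^{\rm lo}$ keeps the cells with $\|G_l\|\le\delta^{-1/4}\bar G$. Then $\|G^{\rm hi}\|_1\le T\delta^{1/4}\bar G$. Apply the preceding estimate to $G^{\rm lo}$ after rescaling, and the first derivative bound to $G^{\rm hi}$. This gives $U_n'[G]=O(T\delta^{1/4}\bar G)$.

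Now let $A\in\mathcal A^N$ and $G=A-A^\dagger$. The increment $U_n(A)-U_n(A^\dagger)$ is $O(\delta)$, and it also equals $U_n'[G]+O(\|G\|_1^2)$. Since $\min\{\delta,\|G\|_1^2\}\le\sqrt\delta\,\|G\|_1$, we conclude that
$$U_n(A)-U_n(A^\dagger)=O(T\delta^{1/4}\bar G).\tag{18}$$

**Step 4: stability around $A^\dagger$.** From now on take $B=A^\dagger$ in the notation for $\tilde C$, $\Delta$ and $\Psi$. By Step 1, $H_n(A^\dagger)=O(\delta)$, so $A_n^\dagger=-\kappa\tilde C_{t_n}^{-1}+O(\delta)$. By (11), $\|\Delta_{t_n}\|\lesssim\sqrt T\,\bar G$. Using $F(A^\dagger)=0$, Step 1 and (18),
$$\begin{aligned}
F_n(A)&=G_nQ_n(A)+A_n^\dagger\big(Q_n(A)-Q_n(A^\dagger)\big)+\zeta\big(S_n(A)-S_n(A^\dagger)\big)\\
&=G_nC_{t_n}+A_n^\dagger\Delta_{t_n}+O\big(\delta\|G_n\|+T\delta^{1/4}\bar G\big)\\
&=\Psi_n(A,A^\dagger)+O(T\delta^{1/4})\,(\|G_n\|+\bar G).
\end{aligned}\tag{19}$$

For $A=A^{(k)}$ we have $\mathbb E\bar G^2\le e_k$. Also $T\delta^{1/4}\le c_*^{1/4}$. For small $c_*$, Lemma 5 therefore applies with $b=0$ and $v^2\lesssim M+d$. This proves the convergence bound.

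Finally, suppose $F(A)=0$. By (19) and Lemma 4, $\max_n\|G_n\|=O(c_*^{1/4})\max_n\|G_n\|$. For small $c_*$, this forces $A=A^\dagger$. ∎

### B.5 Convergence of Adaptive Samples

*Proof of Theorem 4.* Conditionally on $\mathcal F_k$, Theorem 1 and Pinsker's inequality give $\mathrm{TV}(\mathbb Q^{(k)},\mathbb P^{A^{(k)}})\lesssim\delta$. Taking the marginal at time zero proves the first claim.

For two $\mathcal A$-valued schedules, Girsanov's theorem and (10) give
$$\mathrm{KL}(\mathbb P^A\|\mathbb P^B)\le\frac12\int_0^T\mathbb E|G_tx_t|^2dt\le\frac{c_+}2\int_0^T\|G_t\|^2dt.$$
Take $A=A^{(k)}$. For $B=A^\star$, Theorem 2 and $\|A_t^\star-A_{t_n}^\star\|\lesssim\sqrt d\,h\le b$ bound the expectation of the right side by a structural multiple of $T(K\eta_k+b^2)$. For $B=A^\dagger$, Theorem 3 bounds it by a structural multiple of $TK\eta_k$. Pinsker's inequality, Jensen's inequality and the triangle inequality finish the proof. ∎

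## C Smoothness of the Implemented Mean Field

*Proof of Proposition 2.* Constants here may depend on the data, on $d$ and on the order of a moment, but not on $T$, the grid or the schedule.

**The score.** Put $V_t=\alpha\Phi_t\Phi_t^\top+\Sigma_t$ and $W_t=V_t^{-1}$. As in (10), both matrices are bounded uniformly in $t$. Bayes' formula gives
$$\nabla\log\rho_t(y)=-W_ty+W_t\Phi_t\,\mathfrak m\big(\Phi_t^\top W_ty,\ \Phi_t^\top W_t\Phi_t\big),$$
where $\mathfrak m(z,Y)$ is the mean of the law proportional to $e^{z^\top x-x^\top Yx/2}\rho_\circ(dx)$. The function $\mathfrak m$ is bounded. So is each of its derivatives, since they are joint cumulants of bounded variables. Therefore
$$s_n(y)=-W_{t_n}y+O(1),\qquad\nabla s_n(y)=-W_{t_n}+O(e^{-\lambda t_n}).\tag{20}$$
The same formula at $t=0$ gives the moment bound on the data score.

Let $\partial$ denote differentiation in the schedule, in the direction $G$, at fixed $y$. By (17) and the chain rule,
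$$\|\nabla^i\partial^js_n(y)\|=O\big((1+|y|)^2\|G\|_1^j\big),\qquad i+j\le2.\tag{21}$$

**Contraction of the sampler.** Put $L_n=I+h_n(\frac12D_n-W_{t_n})$. On each cell, $\dot W=\frac12(WD_n+D_n^\top W)-W^2$, and $\ddot W$ is bounded. Taylor expansion gives
$$L_n^\top W_{t_{n-1}}L_n=W_{t_n}-h_nW_{t_n}^2+O(h_n^2).$$
The norms $|x|_n=(x^\top W_{t_n}x)^{1/2}$ are uniformly equivalent to $|x|$. For small $h$, we thus have $|L_nx|_{n-1}\le e^{-ch_n}|x|_n$ with a constant $c>0$.

By (20), the Jacobian of one step of (3) is $J_n=L_n+O(h_ne^{-\lambda t_n})$. Since $\sum_nh_ne^{-\lambda t_n}\le1/\lambda$,
$$\|L_{n+1}\cdots L_l\|+\|J_{n+1}\cdots J_l\|=O(e^{-c(t_l-t_n)}),\qquad n<l.\tag{22}$$

**Moments.** By (20), $y_{n-1}=L_ny_n+O(h_n)+\sqrt{h_n}\xi_n$. Unroll this recursion and apply (22). This writes $y_n$ as a centered Gaussian vector with bounded covariance plus a bounded vector. Every moment of $y_n$ and $s_n(y_n)$ is therefore uniformly bounded, which proves item 2 of A6.

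**Derivatives.** Write $y_N=\Sigma_T^{1/2}\xi$ and hold all Gaussian inputs fixed. By (10) and (17), $y_N'$ and $y_N''$ are $O(\|G\|_1)$ and $O(\|G\|_1^2)$ in every $L^p$, $p<\infty$. Differentiating (3) gives
$$y_{n-1}'=J_ny_n'+h_n\big(-G_ny_n+\partial s_n\big),$$
$$y_{n-1}''=J_ny_n''+h_n\big(-2G_ny_n'+\nabla^2s_n[y_n',y_n']+2(\nabla\partial s_n)y_n'+\partial^2s_n\big).$$

Unroll the first recursion. By (21), (22) and Minkowski's inequality,
$$\|y_n'\|_{L^p}=O\Big(\|G\|_1+\sum_{l>n}h_le^{-c(t_l-t_n)}(\|G_l\|+\|G\|_1)\Big)=O(\|G\|_1).$$
By Hölder's inequality, the forcing term in the second recursion is $O(h_n(\|G_n\|+\|G\|_1)\|G\|_1)$ in $L^p$. The same summation gives $\|y_n''\|_{L^p}=O(\|G\|_1^2)$.

On a fixed grid, these derivatives grow at most polynomially in the Gaussian inputs, locally uniformly in $A$. We may therefore differentiate $Q_n$ and $S_n$ under the expectation. The chain rule, (21) and Hölder's inequality give item 3 of A6. ∎

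## D Sharpness

*Proof of Proposition 3.*

**(i)** Solving (8) gives
$$0\prec C_T=e^{-T}C_0+\theta(1-e^{-T})I+\int_0^Te^{-(T-t)}(H_t+H_t^\top)\,dt.$$
Hence $2\sup_t\|H_t\|_{\rm op}\ge-\theta-(c_++|\theta|)e^{-T}$. On the $n$-th cell, $\|H_t-H_n\|_{\rm op}\lesssim h\le\sigma\delta$. The proof of Lemma 2 does not use $\zeta>1/2$, so its bias bound gives the claim.

**(ii)** Take $d=1$ and $C_0=\theta$, so that $A^\star\equiv-\kappa/\theta$. Let $A<1/2$ be any other constant. As $t\to\infty$, we have $C_t\to C_\infty=1/(1-2A)$ and
$$H_t\to AC_\infty+\kappa=\theta(A-A^\star)C_\infty.$$
The ratio of the two integrals in Lemma 1 therefore tends to $\theta=m$ as $\tau=T\to\infty$.

**(iii)** Consider the data laws $\mathrm N(0,I)$ and $\mathrm N(0,(1+a/\sqrt d)I)$ with $0\le a\le1$. Choose one set $\mathcal A$ that satisfies A1 for all such $a$. In both problems, supply the exact scores of the first law and use the same algorithm parameters.

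For any schedule, the two covariances at time $t$ differ by $(a/\sqrt d)\Phi_t\Phi_t^\top$, which has Frobenius norm at most $a$. By (10), the $L^2$ score error under the second law is $\lesssim a$. So A4 holds when $a$ is a small structural multiple of $\epsilon$.

The iterates have the same law in both problems. By (7) and $t_1\le1$, the two values of $A_{t_1}^\star$ differ by $\gtrsim\kappa a$. The triangle inequality in $L^2$ gives the claim.

**(iv)** Here constants may depend on everything except $k$ and the current iterate. Put $G=A^{(k)}-A^\dagger$ and $\eta=\eta_{k+1}$. By (11) and (19), $F_n=O(\|G_n\|+\bar G)$. The matrix $g_n(y)$ acts as the identity on $y^\perp$, so $\|g_n\|^2\ge d-1\ge1$. By Section C, its conditional fourth moment is bounded.

We claim that there are $a_1,a_2>0$ such that, for small $\eta$,
$$\mathbb E[\|A_n^{(k+1)}-A_n^\dagger\|^2\mid\mathcal F_k]\ge\|G_n\|^2-a_1\eta(\|G_n\|^2+\bar G^2)+a_2\eta^2.\tag{23}$$

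Suppose first that $\|G_n\|>r/4$. The update moves $A_n$ by at most $\eta\beta_n\|g_n\|$, so the left side is at least $\|G_n\|^2-O(\eta\|G_n\|)$. This implies (23).

Suppose next that $\|G_n\|\le r/4$. The projection is inactive unless $\eta\beta_n\|g_n\|>r/4$. By the fourth moment bound, that event contributes $O(\eta^4)$ to the conditional mean of $\|G_n-\eta\beta_ng_n\|^2$. The left side is thus at least
$$\|G_n\|^2-2\eta\beta_n\langle G_n,F_n\rangle+\beta_-^2\eta^2-O(\eta^4),$$
which again implies (23).

Average (23) with the weights $h_n/T$, and put $f_k=\mathbb E\bar G^2$. For large $k$,
$$f_{k+1}\ge(1-2a_1\eta_{k+1})f_k+a_2\eta_{k+1}^2.$$
In particular $f_k>0$ eventually. Choose $0<c\le a_2/(2a_1)$ such that $f_k\ge c\eta_k$ at one sufficiently large $k$. Since the steps decrease, induction gives $f_k\ge c\eta_k$ for all later $k$. The claim follows because $f_k\le\max_n\mathbb E\|G_n\|^2$. ∎
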